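# Bayesian neural network priors for exact edge recovery from finitely many observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deconvolution with a prior given by a tanh network of fixed size with heavy-tailed weights. The noise tends to zero while the number $N$ of observations stays fixed. The network may be wide enough to fit any data with a smooth function. We show that, for almost every blurring kernel, the posterior can nevertheless converge to the discontinuous truth. With Cauchy weights and at least four hidden layers, a step function with $k$ jumps is recovered as soon as $N\ge 2k+2$, however wide the network is. This number is sharp for almost every step function, and wide networks with at most three hidden layers need an excess proportional to $k$. Piecewise polynomial images are also recovered from a number of observations independent of the width. With Gaussian weights, and for MAP estimates under either prior, recovery fails once the last hidden layer has $N$ neurons.

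## 1. Introduction

In a linear inverse problem, a function $u^\dagger$ on $\mathcal D=[-1,1]^d$ is observed through

$$y=Au^\dagger+\eta\xi\in\mathbb R^N,\tag{1.1}$$

where $\xi$ is standard Gaussian noise and $\eta>0$ is the noise level. The null space of $A$ is infinite-dimensional, and all information about it must come from the prior. For discontinuous $u^\dagger$, Li, Dunlop and Stadler [12] proposed as prior the output of a neural network with Cauchy weights. They proved that, for suitable activations, the derivatives of such outputs are heavy-tailed. In deconvolution experiments they obtained sharper edges than with Gaussian weights.

Suppose that the network and $N$ are fixed and $\eta\to0$. Under a Gaussian process prior, the uncertainty in the null space of $A$ persists. One would expect the same from a network with far more than $N$ parameters, especially since all its outputs are analytic and none equals $u^\dagger$. We ask whether heavy tails can remove this uncertainty altogether, and how many observations that takes.

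*Approach.* We compare two prior masses. For a generic blur, the networks that fit the data within $\eta$ but stay away from $u^\dagger$ have mass at most about $\eta^N$. The networks close to $u^\dagger$ have mass at least about $\eta^\Delta$, where $\Delta$ is the local dimension of the prior at $u^\dagger$. With heavy tails, $\Delta$ is bounded independently of the width, because surplus neurons can be saturated at logarithmic cost. With four hidden layers, a single large weight can sharpen all jumps of a step function at once.

*Contributions.* (1) For $\alpha$-stable weights with $\alpha<2$ and at least four hidden layers, $2k+2$ observations recover a step function with $k$ jumps. This is one more than the number of parameters of the signal, and the prior does not know $k$. (2) In wide networks, $2k+1$ observations fail for almost every step function, and with at most three hidden layers the required excess grows linearly in $k$. (3) Three hidden layers recover piecewise polynomial images in any dimension, with a count independent of the width. (4) No width-independent count exists for weights with all moments finite, or for maximum a posteriori (MAP) estimates.

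The observation points are arbitrary. The kernel is any $C^1$ kernel plus an arbitrarily small random perturbation, known to the user. We do not prove the results for a prescribed unperturbed kernel.

*Paper outline.* Sec. 2 reviews earlier work and estimates the prior mass near discontinuous functions. Sec. 3 gives criteria for recovery and for its failure. Sec. 4 combines these into the main theorems, and Sec. 5 concludes. Three lemmas are proved in the appendices.

## 2. Prior mass near discontinuous functions

After discussing the literature in Sec. 2.1, we define the priors in Sec. 2.2. We treat three hidden layers in Sec. 2.3 and show what a fourth layer gains in Sec. 2.4.

### 2.1. Related literature

Networks with stable weights go back to Neal [13], and their deep wide limits are described in [5]. Soto [16] proved convergence of prior and posterior in fractional Sobolev spaces as the width grows at fixed noise. Habscheid and Glaubitz [7] developed hierarchical versions of the priors of [12], with an algorithm for MAP estimation. These works do not prove recovery of a given $u^\dagger$. Contraction rates for heavy-tailed network priors are known in nonparametric statistics [2, 14], where the number of observations tends to infinity.

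Exact recovery from finitely many samples is classical when the signal model is built into the method [17]. For network models, the compressed sensing guarantees of [1, 8] use a number of measurements at least proportional to the number of free variables. These are the latent variables of a trained generator or the weights of an untrained one. For overparameterized convolutional generators, gradient descent approximately recovers smooth signals [9].

Closest in spirit are the results of Wu and Verdú [19] and Jalal et al. [11]. They relate the number of generic measurements to the dimension or covering numbers of the prior, and [11] shows that posterior sampling is nearly optimal. They concern signals drawn from the prior or from a nearby law. Our $u^\dagger$ is fixed and lies outside the range of the network.

Sec. 3 combines two known devices: lower bounds on prior mass, as in [6], and energy integrals averaged over random projections, as in [10]. The estimates of the present section, and the resulting thresholds, appear to be new.

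### 2.2. Neural network priors

As in [12], the network has $L$ hidden layers of widths $D_1,\dots,D_L$:

$$h^{(0)}=x,\qquad h^{(l+1)}=\tanh\big(b^{(l)}+V^{(l)}h^{(l)}\big)\quad(0\le l<L),\qquad u=V^{(L)}h^{(L)}.$$

We write $u=\Psi(w)$, where $w$ collects all weights and biases. The entries $V_j$ of $V^{(L)}$ are the *output weights*, and all other parameters are *hidden*. Under the prior $\mu^0$ the parameters are independent, with continuous positive densities that vanish at infinity.

**Definition 2.1.** Let $\alpha>0$. The prior is *$\alpha$-heavy* if every hidden parameter has density at least $c(1+|t|)^{-1-\alpha}$. It is *fully $\alpha$-heavy* if this also holds for the output weights.

Symmetric $\alpha$-stable laws with $\alpha<2$ satisfy this bound, at any scale. Thus the Cauchy prior of [12] is fully $1$-heavy, and its Cauchy-Gaussian prior, with Cauchy biases, is $1$-heavy.

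Let $\|v\|_*=\sup\{\int_{\mathcal D}\psi v:\|\psi\|_{C^1(\mathcal D)}\le1\}$, so that $\|v\|_*\le\|v\|_{L^1}$.

**Definition 2.2.** The *local dimension* of the prior at $u^\dagger$ is

$$\Delta(u^\dagger)=\limsup_{\varepsilon\to0}\frac{\log\mu^0(\|u-u^\dagger\|_*\le\varepsilon)}{\log\varepsilon}.$$

Constants $c,C$ and implied constants may depend on the widths. In the constructions below, $\varepsilon$ is small and $\Lambda=\log^2(1/\varepsilon)$. We call an error *negligible* if it is smaller than every power of $\varepsilon$.

Writing a neuron as $\tanh(\text{expression}+O(1))$ means that each of its parameters is confined to within distance $1$ of its value in the expression, or of zero if it does not appear. The only exceptions are weights named $K$, whose range we specify. For an $\alpha$-heavy prior, finitely many such conditions around values of size $O(\Lambda)$ have probability at least $\Lambda^{-C}=\varepsilon^{o(1)}$. We use three elementary devices.

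- An *idle* neuron is $\tanh(\Lambda+O(1))$. It equals $1$ up to a negligible error.
- A *copy* of a neuron $h$ in the next layer is $\tanh(\Lambda h+O(1))$. It equals $\operatorname{sgn}h$ up to a negligible error wherever $|h|\ge1/2$.
- Let $u^\dagger=c_0+\sum_{j\le q}c_j\chi_j$. Suppose the last hidden layer has neurons with $\|h_j-\chi_j\|_*\le C\varepsilon$ for $j\le q$, and that its other neurons, at least one, are idle. Then $\|u-u^\dagger\|_*\le C'\varepsilon$ whenever

$$|V_j-c_j|\le\varepsilon\ \ (j\le q),\qquad |V_j|\le1+|c_0|\ \ (j>q),\qquad\Big|\sum_{j>q}V_j-c_0\Big|\le\varepsilon.\tag{2.1}$$

The event (2.1) has probability at least $c\varepsilon^{q+1}$.

### 2.3. Networks with three hidden layers

We call $u^\dagger$ *piecewise polynomial* if, almost everywhere,

$$u^\dagger=\pi_0+\sum_{j=1}^q\pi_j1_{P_j},\qquad P_j=\{x:\ e_{ij}p_i(x)>0\text{ for all }i\in J_j\}.\tag{2.2}$$

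Here the $\pi_j$ are polynomials, $p_1,\dots,p_m$ are nonconstant polynomials, $J_j\subset\{1,\dots,m\}$ and $e_{ij}=\pm1$. We call $u^\dagger$ *polyhedral* if the $\pi_j$ are constant and the $p_i$ are affine.

**Theorem 2.3.** *Let $L\ge3$.*

*(i) If $u^\dagger$ is polyhedral, the prior is $\alpha$-heavy and all widths are at least $\max(m,q+1)$, then $\Delta(u^\dagger)\le(d+\alpha)m+q+1$.*

*(ii) Let $u^\dagger$ be piecewise polynomial and the prior fully $\alpha$-heavy. There are finite $D^*,\Delta^*$, depending only on $u^\dagger,L,\alpha$, such that $\Delta(u^\dagger)\le\Delta^*$ whenever all widths are at least $D^*$.*

*Proof.* (i) For $i\le m$, let the parameters of the $i$-th first-layer neuron $f_i$ lie within $\varepsilon$ of the segment $\{\lambda p_i:1\le\lambda\le2\}\subset\mathbb R^{d+1}$. In the second layer take $S_i=\tanh(K_if_i+O(1))$ with $K_i\in[1/\varepsilon,2/\varepsilon]$. These conditions have probability at least $c\varepsilon^{(d+\alpha)m}$. They give $|S_i-\operatorname{sgn}p_i|\le1/(2m)$ outside the slab $|p_i|\le C\varepsilon$.

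In the third layer take

$$h_j=\tanh\Big(\Lambda\Big[1+\sum_{i\in J_j}(e_{ij}S_i-1)\Big]+O(1)\Big).$$

Outside the slabs, the square bracket is at least $1/2$ on $P_j$ and at most $-1/2$ off $P_j$. Copy the $h_j$ through any further layers, and make all other neurons idle. Then $\|h_j-(2\cdot1_{P_j}-1)\|_{L^1}\le C\varepsilon$ in the last layer, and (2.1) gives the bound.

(ii) We first find a fixed architecture that approximates $u^\dagger$ within $O(\varepsilon)$ in $L^1$, with parameters bounded by a power $\varepsilon^{-a}$.

Every polynomial is a linear combination of powers $(e\cdot x)^n$. The $n$-th difference quotient of $\lambda\mapsto\tanh(b+\lambda e\cdot x)$ at $0$, with step $\delta$, equals $\tanh^{(n)}(b)(e\cdot x)^n+O(\delta)$; this device is standard [15]. Choose $b$ with $\tanh^{(n)}(b)\ne0$. A fixed number of first-layer neurons then supplies the $p_i$ and $\pi_j$ to the second layer, up to any prescribed power of $\varepsilon$ and with polynomially bounded weights. The later layers have polynomially bounded Lipschitz constants, so we may treat these inputs as exact.

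Put $J_0=\emptyset$ and $P_0=\mathcal D$. Choose $n_0$ so large that $E=\{x\in\mathcal D:\min_i|p_i|\le\varepsilon^{n_0}\}$ has measure $O(\varepsilon)$. The second and third layers are

$$S_i=\tanh(\varepsilon^{-n_0-1}p_i),\qquad g_j=\tanh(\varepsilon\pi_j),\qquad h_j^\pm=\tanh\Big(\varepsilon^{-1}\sum_{i\in J_j}(1-e_{ij}S_i)\pm g_j\Big).$$

Further layers apply $\tanh$ to each $h_j^\pm$, and the output is $\sum_{j=0}^q(h_j^+-h_j^-)/(2\varepsilon)$. Since $\tanh$ is $1$-Lipschitz, the $j$-th term is bounded by $|\pi_j|$ everywhere. Outside $E$ it equals $\pi_j1_{P_j}+O(\varepsilon)$. This gives the approximation. Let $p$ be the number of parameters of this architecture.

In a wider network, make all surplus neurons idle. Confine their outgoing weights to $[-1,1]$, and require their output weights to sum to at most $\varepsilon$ in modulus. This has probability at least $\varepsilon^{1+o(1)}$. Up to an output error $O(\varepsilon)$, the surplus neurons only shift the other biases by $O(1)$.

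Given these shifts, require each of the $p$ remaining parameters, with its shift included, to lie within $\varepsilon^{a'}$ of its target, where $a'=1+a(L+1)$. The output changes by $O(\varepsilon)$, and the conditional probability is at least $c\varepsilon^{p(a'+a(1+\alpha))}$. Thus $\Delta^*=1+p(a'+a(1+\alpha))$ works. ∎

### 2.4. Networks with four hidden layers

Let $d=1$ and $k\ge1$. A step function with $k$ jumps is

$$u_\vartheta(x)=c_0+\sum_{j=1}^kc_j\operatorname{sgn}(x-t_j),\qquad\vartheta=(c,t)\in\Theta_k\subset\mathbb R^{2k+1},$$

where $\Theta_k$ is defined by $-1<t_1<\dots<t_k<1$ and $c_1,\dots,c_k\ne0$.

Theorem 2.3(i) gives $\Delta(u_\vartheta)\le2k+1+\alpha k$, with one weight of size $1/\varepsilon$ for each jump. We now use a single weight of size $\varepsilon^{-1/2}$. It amplifies a smooth neuron that vanishes at all the $t_j$, and the fourth layer separates the resulting jumps.

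**Theorem 2.4.** *Let $L\ge4$, let all widths be at least $2k$, and let the prior be $\alpha$-heavy. Then $\Delta(u_\vartheta)\le2k+1+\alpha/2$ for every $\vartheta\in\Theta_k$.*

*Proof. Step 1: the first two layers.* Consider the first-layer neurons $f_i=\tanh(a(x-t_i)+\tau_i)$ and $\tanh(x-t_i)$ for $i\le k$. Consider also the second-layer neurons

$$g_0=\tanh\zeta,\quad\zeta=b_0+\sum_{i=1}^k(-1)^if_i,\qquad g_j=\tanh\tanh(x-t_j)\quad(1\le j\le k).$$

All other parameters of these two layers are zero for now.

The number $\sum_{i<j}(-1)^i-\sum_{i>j}(-1)^i$ does not depend on $j$. Let $b_0$ be its negative. As $a\to\infty$, the map $\tau\mapsto(\zeta(t_j))_j$ converges in $C^1([-1,1]^k)$ to $((-1)^j\tanh\tau_j)_j$. Also $a^{-1}\zeta'(t_j)\to(-1)^j\operatorname{sech}^2\tau_j$ uniformly. We can therefore fix $a$ and $\tau$ such that

$$g_0(t_j)=0,\qquad(-1)^jg_0'(t_j)>0,\qquad\big(\partial_{\tau_i}g_0(t_j)\big)_{ij}\text{ is invertible}.$$

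Now let all parameters of the two layers vary in a small neighborhood of these values. There are $\gamma>0$ and disjoint intervals $I_j=[t_j-\delta_0,t_j+\delta_0]\subset\mathcal D$ on which $(-1)^jg_0'\ge\gamma$ and $g_0$ has a unique zero $t_j+z_j$.

By the inverse function theorem, $z=(z_1,\dots,z_k)$ can replace the biases of $f_1,\dots,f_k$ as coordinates. We restrict to a small product neighborhood in the new coordinates. There the prior density is bounded below, and the old parameters have bounded derivatives in $z$. None of these choices depends on $\varepsilon$.

*Step 2: the remaining layers.* Let $q_j^\circ=\tanh\tanh\tanh(x-t_j)$ and $M=2/q_j^\circ(t_j+\delta_0)$, which does not depend on $j$. In the third layer, take neurons $q_j$ whose parameters are close to those of $\tanh g_j$. After shrinking the fixed neighborhoods, $M|q_j-q_j^\circ|\le1/4$ on $\mathcal D$. Take one more third-layer neuron,

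$$S=\tanh(Kg_0+e),\qquad K\in[\varepsilon^{-1/2},2\varepsilon^{-1/2}].$$

Its other parameters lie in a fixed neighborhood of zero, so small that their contribution satisfies $|e(x)|\le1$. Confine all remaining third-layer parameters to $[-1,1]$.

In the fourth layer take

$$h_j=\tanh\big(\Lambda[(-1)^jS+Mq_j]+O(1)\big),\qquad1\le j\le k.\tag{2.3}$$

Copy these neurons up to layer $L$, keeping the name $h_j$, and make the other neurons of layers $4,\dots,L$ idle. The conditions of this step have probability at least $\varepsilon^{\alpha/2+o(1)}$.

*Step 3: each $h_j$ has a single jump.* Put $\ell=2\varepsilon^{1/2}/\gamma$ and let $|z|_\infty\le2\ell$. Let $|x-t_j-z_j|\ge\ell$ and $\varsigma=\operatorname{sgn}(x-t_j-z_j)$.

If $x\notin I_j$, then $\varsigma Mq_j\ge7/4$, while $|S|\le1$. If $x\in I_j$, then $\varsigma(-1)^jKg_0\ge2$, so that $\varsigma(-1)^jS\ge\tanh1>3/4$. In this case also $\varsigma Mq_j\ge-1/4-2M\ell\ge-1/2$. In both cases $\varsigma$ times the square bracket in (2.3) is at least $1/4$. Hence, in the last layer,

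$$|h_j(x)-\operatorname{sgn}(x-t_j-z_j)|\le\varepsilon\qquad\text{whenever }|x-t_j-z_j|\ge\ell.\tag{2.4}$$

*Step 4: centering the jumps.* Fix all hidden coordinates except $z$, and set

$$F_j(z)=\int_{t_j-3\ell}^{t_j+3\ell}h_j(x)\,dx.$$

By (2.4), $|F_j(z)+2z_j|\le3\ell$. Thus $z\mapsto z+F(z)/2$ maps $[-2\ell,2\ell]^k$ continuously into $[-3\ell/2,3\ell/2]^k$. By Brouwer's theorem, $F$ has a zero $z^*$ in the smaller cube.

The chain rule gives $|\partial_zh_j|\le CK\Lambda^{L-3}$. Since $K\ell\le C$, it follows that $|\partial_zF|\le C\Lambda^{L-3}$. Therefore $|F|\le C\varepsilon$ on the cube of side $\varepsilon\Lambda^{3-L}$ centered at $z^*$. By Fubini's theorem, the conditions of Steps 1–3 together with $|F|\le C\varepsilon$ have probability at least $\varepsilon^{k+\alpha/2+o(1)}$.

On this event, let $\|\psi\|_{C^1}\le1$. Use (2.4) for $|x-t_j|\ge3\ell$, and $\psi(x)=\psi(t_j)+O(\ell)$ elsewhere. This gives

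$$\int_{\mathcal D}\psi\,\big(h_j-\operatorname{sgn}(\cdot-t_j)\big)=\psi(t_j)F_j(z)+O(\ell^2)+O(\varepsilon)=O(\varepsilon).$$

Finally, (2.1) with $q=k$ contributes the factor $\varepsilon^{k+1}$. ∎

Sharing one large weight in this way is impossible with fewer layers. To state this we use

$$\varrho(v)=\int_{\mathcal D}\min(|v|,1)\,dx,$$

which metrizes convergence in measure. The proof is in Appendix C.

**Lemma 2.5.** *Let $d=1$ and $L\le3$. There is an open set $\Theta_k'\subset\Theta_k$ of full measure such that the following holds for every compact $B\subset\Theta'_k$ and all sufficiently large $T$. If $|w|_\infty\le T^k$ and $\varrho(\Psi(w)-u_\vartheta)\le T^{-11}$ for some $\vartheta\in B$, then at least $k/4$ hidden weights exceed $T$ in modulus.*

## 3. Bayesian inference in the small-noise limit

We describe the forward model in Sec. 3.1. We then give a criterion for recovery in Sec. 3.2 and one for failure in Sec. 3.3.

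### 3.1. Generic blurring kernels

**Problem 1.** Fix distinct points $s_1,\dots,s_N\in\mathcal D$, a kernel $\kappa_0\in C^1(\mathbb R^d)$, a number $\sigma>0$ and an integer $r>1+d/2$. Let $G$ be the centered stationary Gaussian field with spectral density $(1+|\omega|^2)^{-r}$. This Matérn field has $C^1$ paths. The data are (1.1) with

$$(Au)_i=\int_{\mathcal D}\kappa(s_i-x)u(x)\,dx,\qquad\kappa=\kappa_0+\sigma G.$$

The kernel is drawn once and is known. *Almost every kernel* refers to its law.

Some genericity is needed, since a particular kernel may not see the jumps at all. With $v=u-u^\dagger$, the posterior and its mean error are

$$d\mu^y=\frac1Z\exp\Big(-\frac12\Big|\frac{Av}\eta-\xi\Big|^2\Big)d\mu^0,\qquad\mathcal E_\eta(\xi)=\int\varrho(v)\,d\mu^y.$$

**Definition 3.1.** The function $u^\dagger$ is *recovered* if, for almost every kernel, $\mathcal E_\eta(\xi)\to0$ as $\eta\to0$, uniformly for $\xi$ in bounded sets. Recovery *fails* if, for almost every kernel, $\limsup_{\eta\to0}\mathcal E_\eta(\xi)>0$ for every $\xi$. The null sets may depend on $u^\dagger$.

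Since $|z|^2/2-|\xi|^2\le|z-\xi|^2\le2|z|^2+2|\xi|^2$, every event $E$ satisfies

$$\mu^y(E)\le e^{1+2|\xi|^2}\,\frac{\int_E\exp(-|Av|^2/4\eta^2)\,d\mu^0}{\mu^0(|Av|\le\eta)}.\tag{3.1}$$

Extend functions on $\mathcal D$ by zero, and put $\|v\|_{-r}^2=\int|\hat v(\omega)|^2(1+|\omega|^2)^{-r}d\omega$. The next two lemmas are proved in Appendices A and B. The first controls the numerator of (3.1).

**Lemma 3.2.** *For all nonzero $v\in L^1(\mathcal D)$ and all $\eta>0$,*

$$\mathbb E_\kappa\exp(-|Av|^2/4\eta^2)\le C\eta^N\|v\|_{-r}^{-N}.$$

The second compares this weak norm with $\varrho$ and with the size of the weights. We say that $u^\dagger\in L^\infty(\mathcal D)$ *has an edge* if, at some interior point, it has different limits from the two sides of a $C^1$ hypersurface. Put

$$\nu=\frac1{r+1+d/2}.$$

**Lemma 3.3.** *Let $v=\Psi(w)-u^\dagger$.*

*(i) If $u^\dagger$ is piecewise polynomial, then $\varrho(v)\le C\|v\|_{-r}^{\nu}$ for all $w$.*

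*(ii) If $u^\dagger$ has an edge, then $\|v\|_{-r}\ge c(1+|w|)^{-(L+1)(r+d/2)}$ for all $w$.*

*For $u^\dagger=u_\vartheta$, the constants are uniform on compact subsets of $\Theta_k$.*

### 3.2. A criterion for recovery

**Theorem 3.4.** *Let $u^\dagger$ be piecewise polynomial with $\Delta(u^\dagger)\le\Delta<N$. Then $u^\dagger$ is recovered, and*

$$\mathcal E_\eta(\xi)=O(\eta^\beta),\qquad\beta=\nu\,\frac{N-\Delta}{N+1}.$$

*If the output weights are Gaussian, then also $\int\|u-u^\dagger\|_{L^1}\,d\mu^y=O(\eta^\beta\log(1/\eta))$. In particular, the posterior mean then converges to $u^\dagger$ in $L^1$.*

*Proof.* Since $\kappa\in C^1$, we have $|Av|\le C_\kappa\|v\|_*$. Thus the denominator of (3.1) is at least $\eta^{\Delta+o(1)}$, and so is $Z$.

Put $b=(N-\Delta)/(N+1)$. For $2^{-n-1}<\eta\le2^{-n}$ and $E=\{\|v\|_{-r}>\eta^b\}$, the numerator of (3.1) is at most

$$X_n=\int_{\{\|v\|_{-r}>2^{-(n+1)b}\}}\exp(-4^{n-1}|Av|^2)\,d\mu^0.$$

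Lemma 3.2 gives $\mathbb E_\kappa X_n\le C2^{-nN(1-b)}$. By Markov's inequality and the Borel–Cantelli lemma, almost every kernel satisfies $X_n\le n^22^{-nN(1-b)}$ for large $n$. As $N(1-b)-\Delta=b$, we obtain $\mu^y(E)\le\eta^{b-o(1)}$.

Outside $E$, Lemma 3.3(i) gives $\varrho(v)\le C\eta^{\nu b}$. Since $\varrho\le2^d$ and $\nu<1$, the first claim follows.

For the second claim, note that $\|v\|_{L^1}\le C(1+|V^{(L)}|)\varrho(v)$. The set $|V^{(L)}|\le\log(1/\eta)$ contributes $O(\eta^\beta\log(1/\eta))$. Its complement contributes at most $CZ^{-1}e^{-c\log^2(1/\eta)}$, which is smaller than every power of $\eta$. ∎

### 3.3. A criterion for failure

We call the network *overparameterized* if all widths are at least $d$ and $D_L\ge N$. Such a network fits the data exactly with finite weights.

**Lemma 3.5.** *Let the network be overparameterized and $u^\dagger\in L^1(\mathcal D)$. For almost every kernel there is $w^*$ with $A\Psi(w^*)=Au^\dagger$, and $\mu^0(|Av|\le\eta)\ge c_\kappa\eta^N$ for $\eta\le1$.*

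*Proof.* Choose $x_1,\dots,x_N\in\mathcal D$ such that the $N^2$ points $s_i-x_j$ are distinct. The matrix $(\kappa(s_i-x_j))$ has a nondegenerate Gaussian law, so it is almost surely invertible. The functions $\kappa(s_i-\cdot)$ are then linearly independent, and $A:C(\mathcal D)\to\mathbb R^N$ is onto.

Choose the first $L-1$ layers so that $h^{(L-1)}$ is injective on $\mathcal D$. The functions $z\mapsto\tanh(b+e\cdot z)$ span a dense subspace of the continuous functions on any compact subset of Euclidean space [3]. We can therefore choose last-layer neurons $h_1,\dots,h_N$ such that $Ah_1,\dots,Ah_N$ form a basis of $\mathbb R^N$. This persists on a compact neighborhood of these hidden parameters.

Confine the other output weights to $[-1,1]$. Then $(V_1,\dots,V_N)\mapsto Av$ is an affine bijection, and its coefficients and those of its inverse are uniformly bounded. Both claims follow. ∎

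**Theorem 3.6.** *If the network is overparameterized and $\int\|u-u^\dagger\|_{-r}^{-N}\,d\mu^0<\infty$, then recovery fails.*

*Proof.* Put

$$Y_n(\delta)=2^{nN}\int_{\{\varrho(v)\le\delta\}}\exp(-4^{n-1}|Av|^2)\,d\mu^0,\qquad Y(\delta)=\liminf_nY_n(\delta).$$

By Lemma 3.2 and Fatou's lemma,

$$\mathbb E_\kappa Y(\delta)\le C\int_{\{\varrho(v)\le\delta\}}\|v\|_{-r}^{-N}\,d\mu^0.$$

The right-hand side tends to $0$ with $\delta$, by dominated convergence. Since $Y$ is monotone, $Y(\delta)\to0$ for almost every kernel.

For $\eta=2^{-n}$, (3.1) and Lemma 3.5 give $\mu^y(\varrho(v)\le\delta)\le C_{\kappa,\xi}Y_n(\delta)$. For some $\delta>0$ this is at most $1/2$ for infinitely many $n$. For those $n$ we have $\mathcal E_\eta(\xi)\ge\delta/2$. ∎

## 4. Exact recovery in deconvolution

We now apply the two criteria to Problem 1, first for signals, then for images, and finally for Gaussian weights and MAP estimates.

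### 4.1. One-dimensional deconvolution

**Theorem 4.1.** *Let $d=1$ and $k\ge1$.*

*(i) Let the prior be $\alpha$-heavy, $L\ge4$, and all widths at least $2k$. If $N>2k+1+\alpha/2$, then every step function with $k$ jumps is recovered.*

*(ii) Let $D_L\ge N$, and let every parameter satisfy $\mu^0(|w_i|>t)=O(t^{-\alpha})$. If $N\le2k+1$, then recovery of $u_\vartheta$ fails for Lebesgue almost every $\vartheta\in\Theta_k$, at any depth.*

*(iii) Under the same assumptions on $D_L$ and the tails, let $L\le3$. Then recovery fails for almost every $\vartheta$ whenever $N<2k+1+\alpha\nu k/44$.*

*Proof.* Part (i) follows from Theorems 2.4 and 3.4.

For (ii) and (iii), note that $\vartheta\mapsto u_\vartheta\in H^{-r}(\mathbb R)$ is $C^1$. Its partial derivatives $1_{\mathcal D}$, $\operatorname{sgn}(\cdot-t_j)1_{\mathcal D}$ and $-2c_j\delta_{t_j}$ are linearly independent. Hence $\Theta_k$ (for (ii)) and $\Theta_k'$ (for (iii)) are countable unions of closed balls $B$ on which $\|u_\vartheta-u_{\vartheta'}\|_{-r}\ge c|\vartheta-\vartheta'|$. By Theorem 3.6 and Fubini's theorem, it suffices to prove that

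$$Q(w)=\int_B\|\Psi(w)-u_\vartheta\|_{-r}^{-N}\,d\vartheta$$

is $\mu^0$-integrable for each such ball.

Let $\delta(w)=\min_{\vartheta\in B}\|\Psi(w)-u_\vartheta\|_{-r}$, attained at $\vartheta^*$. The triangle inequality gives

$$\|\Psi(w)-u_\vartheta\|_{-r}\ge\max\big(\delta(w),\,c|\vartheta-\vartheta^*|/2\big).$$

Therefore

$$Q(w)\le\begin{cases}C\big(1+\log_+(1/\delta(w))\big),&N\le2k+1,\\ C\,\delta(w)^{-(N-2k-1)},&N>2k+1.\end{cases}$$

In the first case, Lemma 3.3(ii) gives $Q(w)\le C\log(2+|w|)$, which is integrable. This proves (ii).

For (iii), suppose that $\delta(w)\le\varepsilon$. By Lemma 3.3(i), some $\vartheta\in B$ satisfies $\varrho(\Psi(w)-u_\vartheta)\le T^{-11}$ with $T=c\varepsilon^{-\nu/11}$. For small $\varepsilon$, Lemma 2.5 shows that either some parameter exceeds $T^k$ or at least $k/4$ parameters exceed $T$. By independence,

$$\mu^0(\delta(w)\le\varepsilon)\le CT^{-\alpha k/4}\le C\varepsilon^{\alpha\nu k/44}.$$

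Thus $Q$ is integrable when $0<N-2k-1<\alpha\nu k/44$. ∎

In particular, take symmetric $\alpha$-stable hidden parameters with any $\alpha\in(0,2)$, and $\alpha$-stable or Gaussian output weights. Let $L\ge4$ and let all widths be at least $2k+1$. Then

$$\text{almost every step function with $k$ jumps is recovered}\iff N\ge2k+2.$$

Even a method that knows the signal model and $k$ could save at most one observation. For $N\le2k$, invariance of domain shows that $\vartheta\mapsto Au_\vartheta$ is not injective on any open set.

### 4.2. Deconvolution of images

**Theorem 4.2.** *Let $d\ge1$ and $L\ge3$.*

*(i) Let the prior be $\alpha$-heavy. A polyhedral function (2.2) is recovered if all widths are at least $\max(m,q+1)$ and $N>(d+\alpha)m+q+1$.*

*(ii) Let the prior be fully $\alpha$-heavy. A piecewise polynomial function is recovered if all widths are at least $D^*$ and $N>\Delta^*$, where $D^*$ and $\Delta^*$ depend only on $u^\dagger$, $L$ and $\alpha$.*

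*Proof.* Combine Theorems 2.3 and 3.4. ∎

Part (ii) includes discs, ellipses and linear ramps. For step functions, part (i) requires $N>2k+1+\alpha k$. Together with Theorem 4.1(iii), this shows that the excess over $2k+1$ is of exact order $k$ for wide networks with stable weights and three hidden layers.

The one-dimensional example of [12] has $N=50$ and widths $(50,50,100)$. After an arbitrarily small generic perturbation of its Gaussian kernel, its Cauchy and Cauchy-Gaussian priors recover each step function with $1\le k\le16$ jumps. A fourth hidden layer of width $50$ gives recovery up to $k=24$, which is the largest possible number.

### 4.3. Gaussian weights and MAP estimation

A MAP estimate $w_{\rm map}$ is a global minimizer of

$$J(w)=\frac1{2\eta^2}|A\Psi(w)-y|^2+R(w),$$

where $R$ is the negative logarithm of the prior density.

**Theorem 4.3.** *Let the network be overparameterized, and let $u^\dagger$ have an edge.*

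*(i) If all parameters have finite moments of every order, then recovery fails.*

*(ii) For any prior of Sec. 2.2, almost every kernel and every $\xi$, the error $\varrho(\Psi(w_{\rm map})-u^\dagger)$ is bounded away from zero, uniformly in $\eta$.*

*Proof.* (i) By Lemma 3.3(ii), $\|u-u^\dagger\|_{-r}^{-N}$ is bounded by a polynomial in $|w|$. Apply Theorem 3.6.

(ii) With $w^*$ from Lemma 3.5, we have $R(w_{\rm map})\le J(w^*)=|\xi|^2/2+R(w^*)$. Since $R(w)\to\infty$ as $|w|\to\infty$, the MAP estimates stay in a compact set independent of $\eta$. On this set $\varrho(\Psi(w)-u^\dagger)$ is continuous and positive. ∎

Part (i) covers Gaussian and Laplace weights. It also covers weights with log-normal tails, which are heavy-tailed according to the definition used in [12].

## 5. Summary and conclusions

We asked whether a heavy-tailed network prior can determine a discontinuous function from a fixed number of increasingly accurate observations. The answers are as follows.

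(1) It can, and additional width does not increase the number of observations needed. Polynomial tails suffice, while weights with all moments finite fail in overparameterized networks.

(2) For step functions and stable weights, the threshold is $2k+2$ from four hidden layers on. Four is the smallest depth at which wide networks achieve this for all $k$.

(3) Recovery comes from posterior mass that escapes to infinity in weight space. MAP estimates remain bounded and miss it.

(4) The results are asymptotic. The constants and logarithmic factors depend on the widths and on $\sigma$, so recovery may set in only at very small noise. We give no sampling algorithm. We do not know whether Theorem 4.1(i) holds for the unperturbed Gaussian kernel, and the exact threshold for three hidden layers remains open.

## Appendix A. Proof of Lemma 3.2

For a unit vector $\lambda\in\mathbb R^N$, put $v_\lambda=\sum_j\lambda_jv(\cdot+s_j)$. Then $\hat v_\lambda=p_\lambda\hat v$ with $p_\lambda(\omega)=\sum_j\lambda_je^{i\omega\cdot s_j}$, and $\operatorname{Var}(\lambda\cdot Av)=\sigma^2\|v_\lambda\|_{-r}^2$. We claim that

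$$\|v_\lambda\|_{-r}\ge c\|v\|_{-r},\tag{A.1}$$

uniformly in $v$ and $\lambda$. Given this, the Gaussian vector $Av$ has density at most $C\|v\|_{-r}^{-N}$, and the lemma follows by integration.

We prove (A.1) by the division argument of Malgrange and Ehrenpreis. Choose a unit vector $\mathbf n$ for which the numbers $\mathbf n\cdot s_j$ are distinct. For a unit vector $\zeta\in\mathbb C^N$, the entire function $q_\zeta(z)=\sum_j\zeta_je^{iz\,\mathbf n\cdot s_j}$ is not identically zero. It therefore has no zero on some circle $|z|=\rho\le1$. By compactness of the unit sphere, there are $c>0$ and finitely many radii $\rho_m\le1$ such that every $q_\zeta$ has modulus at least $c$ on one of these circles.

For real $\omega$, the function $z\mapsto p_\lambda(\omega+z\mathbf n)$ is one of the $q_\zeta$. Since $\hat v$ is entire, the mean value inequality gives

$$|\hat v(\omega)|^2\le C\sum_m\int_0^{2\pi}\big|\hat v_\lambda(\omega+\rho_me^{i\varphi}\mathbf n)\big|^2\,d\varphi.\tag{A.2}$$

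Let $\chi\in C_c^\infty$ equal $1$ on $[-2,2]^d$, which contains the support of $v_\lambda$. Then $\hat v_\lambda(\cdot+z\mathbf n)$ is the Fourier transform of $e^{-iz\,\mathbf n\cdot x}\chi v_\lambda$. Multiplication by $e^{-iz\,\mathbf n\cdot x}\chi$ is bounded on $H^{-r}$, uniformly for $|z|\le1$. Integrating (A.2) against $(1+|\omega|^2)^{-r}$ proves (A.1). ∎

## Appendix B. Proof of Lemma 3.3

A set is *definable* if it is described by a first-order formula built from real constants, $+$, $\cdot$, $<$ and $\exp$. By Wilkie's theorem [18], definable subsets of $\mathbb R$ are finite unions of points and intervals. We use two standard consequences [4, Chapters 3 and 4].

- **(O1)** In a definable family of subsets of $\mathbb R$, the number of connected components is uniformly bounded.
- **(O2)** If a definable subset of $\mathbb R^p\times\mathbb R^{p+1}$ has finite fibers over $\mathbb R^p$, then the closure of its projection to $\mathbb R^{p+1}$ is a Lebesgue null set.

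A rescaled nonnegative bump function in a cube of side $\ell\le1$ has integral $c\ell^d$ and $H^r$ norm at most $C\ell^{d/2-r}$. Testing against it shows that

$$\|v\|_{-r}\ge c\,\delta\,\ell^{r+d/2}\quad\text{if }v\ge\delta\text{ on such a cube, or }v\le-\delta\text{ on it}.\tag{B.1}$$

(i) Let $\varrho=\varrho(v)>0$ and $\delta=2^{-d-1}\varrho$. One of the sets $\{v>\delta\}$ and $\{v<-\delta\}$ has measure at least $\varrho/4$. Call it $E_0$. With $\mathbf e_i$ the coordinate vectors, define

$$E_i=\{x:\ x+[0,\ell]\mathbf e_i\subset E_{i-1}\},\qquad1\le i\le d.$$

These sets form definable families, with parameters $w,\delta,\ell$ and the coefficients of $u^\dagger$. By (O1), every axis-parallel line meets them in at most $M$ components, where $M$ does not depend on the parameters. Hence $|E_i|\ge|E_{i-1}|-2^{d-1}M\ell$.

For $\ell=\varrho/(2^{d+2}dM)$ the set $E_d$ is therefore nonempty, so $E_0$ contains a cube of side $\ell$. Now (B.1) gives $\|v\|_{-r}\ge c\varrho^{1/\nu}$.

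(ii) At the edge there are $a\in\mathbb R$ and $\gamma>0$ with the following property. For every small $\ell$ there are two cubes of side $\ell$, within distance $C\ell$ of each other, on which $u^\dagger\le a-\gamma$ and $u^\dagger\ge a+\gamma$, respectively.

The Lipschitz constant of $u=\Psi(w)$ is at most $C(1+|w|)^{L+1}$. For $\ell=c(1+|w|)^{-L-1}$, the oscillation of $u$ on the union of the two cubes is at most $\gamma$. Thus either $v\ge\gamma/2$ on the first cube or $v\le-\gamma/2$ on the second. Apply (B.1). For $u^\dagger=u_\vartheta$, all these choices are uniform on compact subsets of $\Theta_k$. ∎

## Appendix C. Proof of Lemma 2.5

*The set $\Theta_k'$.* For $m\ge1$, let $Z_m\subset\mathbb R^{3m+2}$ consist of the tuples of points at which some nonconstant function

$$f(x)=b+\sum_{i=1}^mv_i\tanh(a_ix+b_i)$$

satisfies $|f|=1$. This family has $3m+1$ parameters, and each member has finitely many such points. By (O2), $\overline{Z_m}$ is null. Let $\Theta_k'$ consist of those $\vartheta$ for which

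- **(a)** for no $m\ge1$ do $3m+2$ of the locations $t_j$ form a point of $\overline{Z_m}$;
- **(b)** for no $m\ge0$ do $m+1$ of the heights $c_1,\dots,c_k$ form a vector in the span of $m$ vectors from $\{0,\pm1\}^{m+1}$.

This set is open and has full measure.

Suppose the lemma fails along a sequence $T\to\infty$, with parameters $w$ and $\vartheta\in B$. Call a hidden weight, other than a bias, *large* if its modulus exceeds $T$. We pass to subsequences freely. In particular, we assume that $\vartheta$ converges in $B$ and that the set of large weights is fixed. We will show that each large weight accounts for at most four jumps.

*Regular functions.* Put $I_j(a)=[t_j-T^{-a},t_j+T^{-a}]$. An error is now *negligible* if it is smaller than every power of $1/T$. A sequence of functions is *$a$-regular at $t_j$* if on $I_j(a)$ it differs negligibly from a *representative*. By this we mean a function that is holomorphic and $O(T^C)$ on the complex disc $|x-t_j|\le T^{-a}$, for some $C$, and is real on the real axis.

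Regularity is preserved when $a$ is increased, and under affine combinations with coefficients at most $T^k$. If $z$ is $a$-regular and $a'>a$, we have two further facts.

- **(R1)** Uniformly for $|y|\le1$, $z(t_j+T^{-a'}y)=p(y)+o(1)$, where $p$ is a real polynomial of bounded degree. This follows from Taylor's theorem and Cauchy's estimates. For the representative it holds for complex $y$.
- **(R2)** If also $|z|\le T^b$ on $I_j(a')$ with $b\ge0$, then $\tanh z$ is $a''$-regular for every $a''>a'+b$, with a bounded representative.

To see (R2), note that the coefficients of $p$ in (R1) are $O(T^b)$. On the disc of radius $T^{-a''}$, the representative of $z$ therefore has imaginary part $o(1)$. On the strip $|\operatorname{Im}\zeta|\le\pi/4$, the function $\tanh\zeta$ is holomorphic and bounded.

*The first layer, if $L\ge2$.* A neuron whose weight is not large is $2$-regular at every $t_j$, with a bounded representative. A neuron with a large weight is negligibly close to a constant on $I_j(2)$ for all but at most one $j$. Discard that index.

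*The second layer, if $L=3$.* Let $z$ be a preactivation with $m$ large incoming weights. It is $2$-regular at each remaining $t_j$. If $\sup_{I_j(3)}|z|\le T^3$, then $\tanh z$ is $7$-regular with a bounded representative, by (R2). The same holds trivially if $\inf_{I_j(3)}|z|\ge T$. Discard all other indices $j$.

To count them, let $z^\sharp$ consist of the bias and the terms with large weights. Then $z-z^\sharp=O(T)$. For each newly discarded $j$, the function $z^\sharp$ is therefore nonconstant, and $|z^\sharp/T^2|=1$ somewhere in $I_j(3)$. This requires $m\ge1$. By (a), applied to the limit of $\vartheta$, it happens for at most $3m+1\le4m$ indices.

*The last hidden layer.* Fix a remaining index $j$. The inputs of the last hidden layer are $7$-regular at $t_j$ with bounded representatives, so its preactivations $z_i$ are $7$-regular. If no large weight enters neuron $i$, Cauchy's estimates show that $z_i$ has oscillation $O(T^{-1})$ on $I_j(9)$.

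Take $D_L+2$ equally spaced exponents $a\in[9,10]$. We may assume that all the limits

$$\lambda_i(a)=\lim\frac{\log\big(1+\sup_{I_j(a)}|z_i|\big)}{\log T}\ge0$$

exist. Each $\lambda_i$ is nonincreasing, so it passes from positive values to zero at most once. Hence there are consecutive exponents $a'<a$ such that, for every $i$, either $\lambda_i(a')=0$ or $\lambda_i(a)>0$.

In the first case, $\tanh z_i$ is $(a+a')/2$-regular by (R2). In the second case, the polynomial given by (R1) for $z_i(t_j+T^{-a}y)$ has norm at least a positive power of $T$. After normalization, it converges along a subsequence to a polynomial $p_i\ne0$. Then $\tanh z_i(t_j+T^{-a}y)$ differs negligibly from $\operatorname{sgn}p_i(y)$ at each $y\in[-1,1]$ with $p_i(y)\ne0$. If no large weight enters neuron $i$, then $p_i$ is constant.

Apply (R1) to the weighted sum of the neurons of the first kind. For almost every $y\in[-1,1]$ we obtain

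$$u(t_j+T^{-a}y)=P(y)+\sum_{i:\,\lambda_i(a)>0}V_i\operatorname{sgn}p_i(y)+o(1),\tag{C.1}$$

where $P$ is a polynomial of bounded degree.

Since $T^a\varrho(u-u_\vartheta)\le T^{-1}$, the left-hand side of (C.1) equals a constant plus $c_j\operatorname{sgn}y$, up to an error that tends to zero in measure. Choose $y_0\in(0,1)$ such that no $p_i$ vanishes for $0<|y|<y_0$. On $(0,y_0)$, the polynomial $P$ minus a constant tends to zero in measure. As the degree is bounded, $P-P(0)\to0$ uniformly on $[-1,1]$. Comparing (C.1) on $(0,y_0)$ and on $(-y_0,0)$ now gives

$$c_j=\sum_ie_{ij}V_i+o(1),\qquad e_{ij}\in\{0,\pm1\},$$

where $e_{ij}=0$ unless a large weight enters neuron $i$.

Let $m$ be the number of last-layer neurons with a large incoming weight. The limit of the vector of remaining heights lies in the span of $m$ vectors with entries in $\{0,\pm1\}$. By (b), at most $m$ indices remain.

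Adding the counts from all layers, $k$ is at most four times the number of large weights. This contradicts the choice of the sequence. ∎
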